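\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bl}{{\bm{l}}}
\newcommand{\eps}{\varepsilon}

\title{Trace Moments of the Sample Covariance Matrix to All Orders for Growing Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\noindent
Let $\bm{S}$ be the sample covariance matrix of a real $p\times n$ matrix, $p\le n$, with independent standardized entries satisfying $\E|X_{ij}|^u\le(Ku^\beta)^{u/2}$ for some $K,\beta\ge1$. We expand the mean of any product of power traces of $\bm S$, and the covariance of two power traces, to all orders in the parameter $\eps=\min(l^2/n,\,l/\sqrt{np})$, where $l$ is the total power. If $l\le c\min(\sqrt{np},n^{1/\beta})$ with $c=c(K,\beta)$, the terms are dominated by a geometric series, and keeping $D$ of them leaves an error of order $\eps^D$ relative to the Gaussian value. The bounds are uniform in $p$, $n$ and $l$ and need no symmetry of the entries. The leading non-Gaussian corrections are given exactly in terms of Wishart moments. For the mean of a single trace, both $\eps$ and the range of $l$ are optimal up to constants over this class of entries.
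\end{abstract}

\section{Introduction}

Let $\bm X=(X_{ij})$ be a $p\times n$ matrix of independent real random variables with mean zero and variance one, and let $\bm S=\frac1n\bm X\bm X^T$. Transposition does not change $\tr(\bm X\bm X^T)^l$, so we take $1\le p\le n$. Minimum and maximum are written $\land$ and $\lor$.

For $\bl=(l_1,\dots,l_r)\in\N^r$ and a $p\times n$ matrix $A$ put
\[
l=l_1+\dots+l_r,\qquad P_\bl(A)=\prod_{i=1}^r\tr(AA^T)^{l_i},\qquad M_\bl=\E[P_\bl(G)],
\]
where $G$ has independent standard normal entries. For $r=1$ we write $P_l$ and $M_l$. Our assumption on $\bm X$ is that, for some $K,\beta\ge1$,
\begin{equation}\label{Moments}
\E|X_{ij}|^u\le(Ku^\beta)^{u/2}\qquad\text{for all $i,j$ and all integers }1\le u\le2l .
\end{equation}
Sub-Gaussian entries satisfy this with $\beta=1$ and sub-exponential entries with $\beta=2$. The letters $C,c$ denote positive constants which depend at most on $K$ and $\beta$. We set
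\[
\kappa=\frac1{np}\sum_{i,j}\big(\E[X_{ij}^4]-3\big),\qquad
\eps=\frac{l^2}{n}\land\frac{l}{\sqrt{np}},\qquad
\eta_d=\eps\lor\frac{d^{\beta-1}l}{n}\quad(d\ge1).
\]
Since $l/n\le\eps$, we have $\eta_d\le d^{\beta-1}\eps$. In particular $\eta_d=\eps$ if $\beta=1$.

\subsection{Main results}

Call $\alpha\in\N_0^{p\times n}$ a \emph{pattern} if its non-zero entries are at least $3$ and all its row and column sums are even. The non-zero entries are the edges of a bipartite graph on the $b$ non-zero rows and the $w$ non-zero columns. If this graph has $q$ components and the entries sum to $2k$, the \emph{defect} of $\alpha$ is
\[
d(\alpha)=k+q-b-w .
\]
Let $\He_u$ be the monic Hermite polynomials of the standard normal law. With the usual multi-index notation, define for $0\le d\le l-1$
\begin{equation}\label{DefT}
a_\alpha=\prod_{i,j}\E[\He_{\alpha_{ij}}(X_{ij})],\qquad
T_d=\sum_{\alpha:\,d(\alpha)=d}\frac{a_\alpha}{\alpha!}\,\E[\partial^\alpha P_\bl(G)] .
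\end{equation}
The sum is finite and involves only moments of order at most $2d+2$ (Lemma \ref{LemDefect}).

\begin{theorem}\label{ThmMean}
Let $p\le n$ and $l\le\sqrt{np}$, and assume \eqref{Moments}. Then
\begin{equation}\label{MeanSeries}
n^l\,\E\Big[\prod_{i=1}^r\tr(\bm S^{l_i})\Big]=\sum_{d=0}^{l-1}T_d,\qquad |T_d|\le(C\eta_d)^d\,M_\bl\quad(d\ge1).
\end{equation}
Here $T_0=M_\bl$ and, with $\bm e_i$ the $i$-th unit vector,
\begin{equation}\label{T1}
T_1=\frac{\kappa}{2(n+2)(p+2)}\sum_{i=1}^rl_i\Big(M_{\bl+\bm e_i}-(n+p+2-l)M_\bl\Big).
\end{equation}
If moreover
\begin{equation}\label{Range}
l\le c\,\big(\sqrt{np}\land n^{1/\beta}\big),
\end{equation}
then for every $D\ge1$
\begin{equation}\label{MeanRest}
\sum_{d\ge D}|T_d|\le\big(CD^{\beta-1}\eps\big)^D M_\bl .
\end{equation}
\end{theorem}

\noindent The proof is in Section \ref{ProofMean}. The constants do not depend on the number $r$ of traces.

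\begin{theorem}\label{ThmCov}
Let $p\le n$ and $l=l_1+l_2\le\sqrt{np}$, and assume \eqref{Moments}. Put $\Gamma=\Cov[P_{l_1}(G),P_{l_2}(G)]$. Then, with the terms $U_d$ defined in \eqref{DefU},
\[
n^l\Cov[\tr(\bm S^{l_1}),\tr(\bm S^{l_2})]=\Gamma+\kappa\,\frac{l_1l_2}{np}M_{l_1}M_{l_2}+\sum_{d=1}^{l-1}U_d,\qquad|U_d|\le(C\eta_d)^d\,\Gamma .
\]
If \eqref{Range} holds, then $\sum_{d\ge D}|U_d|\le(CD^{\beta-1}\eps)^D\,\Gamma$ for every $D\ge1$.
\end{theorem}

\noindent The proof is in Section \ref{ProofCov}. Errors are measured against $\Gamma$, which can be far smaller than $M_{(l_1,l_2)}$. Thus Theorem \ref{ThmCov} does not follow from Theorem \ref{ThmMean} by subtraction.

\begin{theorem}\label{ThmSharp}
Let $r=1$ and $p\le n$.
\begin{itemize}
\item[a)] For $2\le l\le\sqrt{np}$ we have $T_1=\kappa\tau M_l$ with $c_0\eps\le\tau\le C_0\eps$, where $c_0,C_0>0$ are absolute constants.
\item[b)] There is a law satisfying \eqref{Moments} for all $l$, with $\beta=1$ and fixed $K$, such that iid entries with this law give $n^l\E[\tr(\bm S^l)]\ge2^pM_l$ whenever $p\ge7$ and $l=\lfloor\sqrt{np}\rfloor$.
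\item[c)] For each $\beta>1$ there are a constant $L$ and a law satisfying \eqref{Moments} for all $l$, with fixed $K$, such that iid entries with this law give $n^l\E[\tr(\bm S^l)]\ge2^lM_l$ whenever $Ln^{1/\beta}\le l\le\sqrt{np}$.
\end{itemize}
\end{theorem}

\noindent The proof is in Section \ref{ProofSharp}. For fixed $\kappa\ne0$, $l\ge2$ in the range \eqref{Range} and small $\eps$, part a) and \eqref{MeanRest} show that the relative distance between $\E[\tr(\bm S^l)]$ and its Gaussian counterpart has the exact order $\eps$. Parts b) and c) show that neither scale in \eqref{Range} can be enlarged.

\subsection{Related works}

Our starting point is the paper of Deitmar \cite{Deitmar}. For iid entries and fixed powers, its Theorems 1 and 2 evaluate $\E[\tr(\bm S^l)]$ and $\Cov[\tr(\bm S^{l_1}),\tr(\bm S^{l_2})]$ up to a total error $\mathcal O(p/n^2)$, uniformly in $p\le n$. A remark there extends the first of these, with a modified error, to sub-Gaussian entries and $l=o(n^{1/4})$.

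For fixed $l$, condition \eqref{Moments} only asks for bounded moments of order $2l$, as in \cite{Deitmar}. We then have $M_l=\mathcal O(pn^l)$ and, by the Gaussian Poincar\'e inequality, $\Gamma=\mathcal O(pn^{l-1})$. The accuracy $\mathcal O(p/n^2)$ is therefore the case $D=2$ of Theorem \ref{ThmMean} and the case $D=1$ of Theorem \ref{ThmCov}. Each further term gains a factor $1/n$. For sub-Gaussian entries all these expansions persist up to $l=c\sqrt{np}$.

Unlike \cite{Deitmar}, we keep the Wishart moments unexpanded. Exact formulas for them can be found in \cite{HSS,MezzadriSimm}. We do not give closed forms for $T_d$ with $d\ge2$, but for $r=1$ Lemma \ref{LemReduction} reduces $T_d$ to $M_l,\dots,M_{l+3d}$ by a finite recursion.

For fixed powers and $p/n\to y>0$, limiting means and covariances go back to Jonsson \cite{Jonsson} and Bai and Silverstein \cite{BS}; see Najim and Yao \cite{NY} for general fourth moments. Munoz George and Tseng \cite{MGT} recently computed the $1/n$ correction for fixed words in several independent covariance matrices.

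Growing powers were studied by Sinai and Soshnikov \cite{SS} and by Soshnikov \cite{Soshnikov}. The closest result known to us is due to P\'ech\'e \cite{Peche}. For symmetric sub-Gaussian entries and $p\to\infty$, she shows that products of a fixed number of traces have the Gaussian leading term on the edge scale $l\asymp n^{1/2}p^{1/6}$. Feldheim and Sodin \cite{FS} give another proof, together with upper bounds beyond that scale in which the constant in the exponent is not identified. For $\beta=1$ the range \eqref{Range} exceeds the edge scale by a factor of order $p^{1/3}$.

Powers proportional to the dimension are governed by large deviations of the largest eigenvalue. These are known on the logarithmic scale for sharp sub-Gaussian entries \cite{GH} and, for Wigner matrices, for wider sub-Gaussian classes \cite{AGH,CDG}. The examples in Theorem \ref{ThmSharp} use one heavy row or one large entry, mechanisms familiar from the large deviation literature.

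\subsection{Overview of our method}

For a polynomial $f$ let $\widehat f(A)=\E[f(G+A)]$, and write $[A^\alpha]$ for the coefficient of a monomial. The classical Hermite expansion gives $\E[f(\bm X)]=\sum_\alpha a_\alpha[A^\alpha]\widehat f$. It is a relative of the cumulant expansion of \cite{KKP}. All pairings of entries are absorbed into $\widehat f$, so the long walks of the moment method never have to be enumerated.

Wick's formula writes $\widehat P_\bl$ as a sum $\sum_\lambda c_\lambda P_\lambda$ with $c_\lambda\ge0$. Partial pairings of this kind are well known; they occur for Wishart matrices in \cite{KMS} and are related to the fully simple maps of \cite{BGF}. The main step is to bound $c_\lambda$ \emph{relative to} $M_\bl$. A direct count loses a factor $l$ for every pair of unpaired entries. By merging each trace of $P_\lambda$ into a trace of $P_\bl$, we lose only one factor $l$ per trace (Proposition \ref{PropCoeff}). What remains is to count short closed walks on a pattern. We encode them by the order of exits from each vertex, as in the B.E.S.T.\ theorem used in \cite{Deitmar}.

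\section{Graph theoretical notation and lemmas}

\subsection{Definition (Type of a pattern)}\label{DefType}

In the graph of a pattern $\alpha\neq0$ the rows are \emph{black} vertices and the columns are \emph{white} vertices. The edge $e=(i,j)$ has multiplicity $\alpha_e$, and $2g_v$ is the total multiplicity at the vertex $v$. The integers $g_v$ sum to $k$ over each color. We call $(k,b,w,q)$ the \emph{type} of $\alpha$ and put
\[
x=k-2(b\lor w),\qquad\omega(\alpha)=\prod_e\alpha_e^{\beta\alpha_e/2}.
\]

\subsection{Lemma (Size and defect)}\label{LemDefect}

A pattern $\alpha\ne0$ of defect $d$ satisfies $1\le q\le b\land w$ and
\[
\sum_e\Big(\frac{\alpha_e}2-2\Big)_+\le x,\qquad\frac k3\le\sum_e\Big(\frac{\alpha_e}2-1\Big)\le d\le k-1 .
\]
In particular $x\ge0$ and $\alpha_e\le2d+2$. We have $d=1$ exactly when $\alpha$ is a single edge of multiplicity $4$.

\begin{proof}
Every component contains both colors. Since $2g_v$ is even and at least $3$, we have $g_v\ge2$. Distinguishing whether or not an edge at $v$ has multiplicity at least $4$, we obtain $g_v\ge2+\sum_{e\ni v}(\alpha_e/2-2)_+$. Summation over either color gives the first inequality.

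If there are $E$ edges, then $1\le b+w-q\le E\le2k/3$ and $\sum_e(\alpha_e/2-1)=k-E$. This gives the second chain. Finally $d=1$ forces $k\le3$, hence $b=w=q=1$ and $k=2$. The converse is immediate.
\end{proof}

\subsection{Lemma (Hermite expansion)}\label{LemHermite}

Every polynomial $f$ of degree at most $2l$ satisfies
\begin{equation}\label{Hermite}
f=\sum_\alpha\big([A^\alpha]\widehat f\,\big)\He_\alpha,\qquad\E[f(\bm X)]=\sum_\alpha a_\alpha\,[A^\alpha]\widehat f ,
\end{equation}
where $\He_\alpha(A)=\prod_{i,j}\He_{\alpha_{ij}}(A_{ij})$. For $f=P_\bl$ only patterns contribute to the second sum. If $\alpha=\alpha'+\alpha''$ is a pattern with $1\le k\le l$, then
\begin{equation}\label{aBound}
|a_\alpha|+|a_{\alpha'}a_{\alpha''}|\le C^k\omega(\alpha).
\end{equation}

\begin{proof}
Gaussian integration by parts gives $\E[\He_\alpha(G)f(G)]=\E[\partial^\alpha f(G)]=\alpha!\,[A^\alpha]\widehat f$. The $\He_\alpha$ are orthogonal with squared norm $\alpha!$, which proves \eqref{Hermite}.

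We have $\E[\He_1(X_{ij})]=\E[\He_2(X_{ij})]=0$. Moreover $\widehat P_\bl$ is invariant under changing the sign of a row or a column. Hence only patterns contribute.

With $Z$ standard normal we have $\He_u(t)=\E(t+\mathrm iZ)^u$. So \eqref{Moments} gives $|\E[\He_u(X_{ij})]|\le C^uu^{\beta u/2}$ for $1\le u\le2l$, and \eqref{aBound} follows.
\end{proof}

\subsection{Definition (Polygons and gluings)}\label{DefGluing}

Let $\lambda=(\lambda_1,\dots,\lambda_s)$ be a partition of $k$, written $\lambda\vdash k$. We represent $P_\lambda$ by $s$ polygons with $2\lambda_1,\dots,2\lambda_s$ labeled sides, whose corners are alternately black and white. Expanding the traces assigns a row index to each black corner, a column index to each white corner, and the corresponding matrix entry to each side. The two sides at a white corner form one factor $AA^T$. The same applies to $P_\bl$.

A \emph{gluing} $\pi$ is a set of disjoint pairs of sides. It is \emph{complete} if every side is paired. Each pair identifies its two black ends and its two white ends. A class of identified corners is \emph{closed} if all sides incident to it are paired. Put
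\[
\wt(\pi)=p^{\#\{\text{closed black classes}\}}\,n^{\#\{\text{closed white classes}\}} .
\]
Each corner carries two ends of sides, and $\pi$ links such ends in pairs. A class that is not closed therefore carries exactly two unpaired ends. Hence the unpaired sides form polygons again. Their half-lengths define a partition $\lambda(\pi)$.

\section{Gaussian weights}

From now on $l\le\sqrt{np}$. We write $W=GG^T$ and
\[
m=l\sqrt{p/n}\le p,\qquad\text{so that}\qquad\eps=\frac{l^2}{n(1\lor m)} .
\]
All constants in this section are absolute.

\subsection{Definition (Coefficients of the shifted moment)}\label{DefCoeff}

Let $c_\lambda(\bl)$ be the sum of $\wt(\pi)$ over the gluings of the polygons of $P_\bl$ with $\lambda(\pi)=\lambda$. Wick's formula, applied to the sides that carry an entry of $G$, says
\begin{equation}\label{Wick}
\widehat P_\bl=\sum_\lambda c_\lambda(\bl)P_\lambda ,
\end{equation}
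where $P_\emptyset=1$. In particular $M_\bl$ is the total weight of the complete gluings. Pairing the two sides at every white corner shows that
\begin{equation}\label{Lower}
M_\bl\ge p^rn^l .
\end{equation}
For a partition $\lambda\vdash k\ge1$ with $s$ parts, set
\[
\mu=k\lor m,\qquad B_\lambda=\Big(\frac{l}{n\mu}\Big)^k\Big(\frac{\mu}{pk}\Big)^s .
\]

\subsection{Lemma (Inserting centered factors)}\label{LemInsert}

For $0\le j\le p$ we have $\E\big[P_\bl(G)\,\|W-nI\|^j\big]\le(C\sqrt{np})^jM_\bl$.

\begin{proof}
Let $\sigma_1,\dots,\sigma_p$ be the singular values of $G$, and let $V=\max_i|\sigma_i-\sqrt n|/\sqrt p$. By \cite[Theorem II.13]{DS} we have $\mathbb P(V>1+v)\le2e^{-pv^2/2}$ for $v\ge0$. Consequently
\begin{equation}\label{V1}
\E[e^{12pV}]\le C^p .
\end{equation}
The definition of $V$, together with $m\le p\le n$, gives
\begin{equation}\label{V2}
\Big(1\lor\frac{\|W\|}n\Big)^l\le e^{2mV}\le e^{2pV},\qquad1+\frac{\|W-nI\|}{\sqrt{np}}\le(1+V)^2\le e^{2V}.
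\end{equation}
Since $P_\bl(G)\le p^r\|W\|^l$, these bounds and \eqref{Lower} prove the case $j=p$. The other cases follow from Jensen's inequality for the probability measure with density $P_\bl(G)/M_\bl$.
\end{proof}

\subsection{Proposition (Bounds on the coefficients)}\label{PropCoeff}

Let $\lambda\vdash k\ge1$ have $s$ parts. Then
\begin{align}
c_\lambda(\bl)&\le\frac{l^k}{k!\,n^kp^s}\,M_\bl ,\label{BoundA}\\
c_\lambda(\bl)&\le\frac{C^k\,l^s}{s!\,(np)^{(k+s)/2}}\,M_\bl\qquad\text{if }k\le p .\label{BoundB}
\end{align}
In particular $c_\lambda(\bl)\le C^kB_\lambda M_\bl$ for all $k\ge1$.

\begin{proof}
Extend a gluing with $\lambda(\pi)=\lambda$ to a complete gluing and mark the $k$ new pairs. The total weight of all such extensions is $c_\lambda(\bl)M_\lambda$. A complete gluing has $\binom lk$ markings, so $c_\lambda(\bl)M_\lambda\le\binom lkM_\bl$. As $M_\lambda\ge p^sn^k$ by \eqref{Lower}, this proves \eqref{BoundA}.

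For \eqref{BoundB} we use the inner product $\langle f,g\rangle=(f(\partial)g)(0)$. By the product rule, $\langle P_\lambda,P_{\lambda'}\rangle$ is the total weight of the complete gluings in which every pair has one side in $P_\lambda$ and one in $P_{\lambda'}$. It is thus non-negative.

Suppose $\lambda$ has $s_u$ parts equal to $u$. When $\lambda'=\lambda$, each permutation of polygons of equal size gives such a gluing, of weight $(np)^k$. Also $s!/\prod_us_u!\le2^k$, because the left side counts distinct compositions of $k$. By \eqref{Wick},
\begin{equation}\label{Below}
\langle P_\lambda,\widehat P_\bl\rangle\ge c_\lambda(\bl)\,2^{-k}s!\,(np)^k .
\end{equation}

We now bound the left side from above. Call the polygons of $P_\lambda$ \emph{small} and those of $P_\bl$ \emph{large}. Then $\langle P_\lambda,\widehat P_\bl\rangle$ is the total weight of the complete gluings of all these polygons in which no two small sides are paired.

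Fix the partner of the first side of each small polygon. Say that for the $a$-th small polygon it lies in the large polygon $\phi(a)$. For a given map $\phi$ there are at most $\prod_a2l_{\phi(a)}$ choices. Join the polygons along these $s$ pairs and erase the joined sides. This changes no class of corners in the complete gluing, and hence no weight. The $i$-th large polygon becomes a polygon of half-length $l_i+j_i$, where
\[
j_i=\sum_{a:\,\phi(a)=i}(\lambda_a-1),\qquad j_1+\dots+j_r=k-s .
\]
The $a$-th small polygon has $\lambda_a-1$ white corners that are not on its first side. Mark them. Both sides at a marked corner are small, so they are not paired with each other.

We keep only this last restriction, which enlarges a sum of non-negative terms. Pairing the two sides at a white corner replaces the factor $W$ by $nI$. By inclusion--exclusion, forbidding this pair replaces $W$ by $W-nI$. Therefore
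\begin{equation}\label{Merge}
\langle P_\lambda,\widehat P_\bl\rangle\le\sum_\phi\Big(\prod_{a=1}^s2l_{\phi(a)}\Big)\,\E\Big[\prod_{i=1}^r\tr\big(W^{l_i}(W-nI)^{j_i}\big)\Big].
\end{equation}
The product of traces has modulus at most $P_\bl(G)\|W-nI\|^{k-s}$. By Lemma \ref{LemInsert} the right side is at most $(2l)^s(C\sqrt{np})^{k-s}M_\bl$. Together with \eqref{Below} this gives \eqref{BoundB}.

For the last claim use \eqref{BoundA} if $k>m$ and \eqref{BoundB} if $k\le m$, along with $1/j!\le e^kk^{-j}$ for $j\in\{k,s\}$.
\end{proof}

\section{Counting patterns}

\subsection{Lemma (Walks on patterns of a given type)}\label{LemWalks}

Let $\lambda\vdash k\ge1$ have $s$ parts. Then
\[
\sum_{\alpha\text{ of type }(k,b,w,q)}\omega(\alpha)\,[A^\alpha]P_\lambda\le C^k\,b^s\,k^{k+(\beta-1)x}\Big(\frac pk\Big)^b\Big(\frac nk\Big)^w ,
\]
and the sum vanishes if $s<q$.

\begin{proof}
The coefficient $[A^\alpha]P_\lambda$ counts $s$-tuples of closed walks of lengths $2\lambda_1,\dots,2\lambda_s$ which start at black vertices and together use each edge $e$ exactly $\alpha_e$ times. Each walk stays in one component, so $s\ge q$ is necessary.

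Perform the walks one after another. They are determined by their starting points and by the ordered list of the $g_v$ exits from each vertex $v$. Suppose that $e$ is traversed $u_e$ times from black to white. Then there are at most $\prod_vg_v!\big/\prod_eu_e!(\alpha_e-u_e)!$ systems of lists. Summing over $(u_e)$ gives
\[
[A^\alpha]P_\lambda\le b^s\,4^k\,\frac{\prod_vg_v!}{\alpha!} .
\]
Lemma \ref{LemDefect} yields $\prod_e\alpha_e^{\alpha_e/2}\le(2k)^x\prod_e\alpha_e^2\le C^kk^x$. With $\alpha_e!\ge(\alpha_e/\mathrm e)^{\alpha_e}$ we obtain
\begin{equation}\label{OnePattern}
\omega(\alpha)\,[A^\alpha]P_\lambda\le C^kb^sk^{(\beta-1)x}\prod_vg_v^{g_v}\prod_e\alpha_e^{-\alpha_e/2}.
\end{equation}

Fix the vertices and the numbers $g_v$. For a black vertex $i$ and a white vertex $j$ put $z_{ij}=g_ig_j/k$. Then $\sum_{i,j}z_{ij}=k$ and
\[
\prod_vg_v^{g_v}\prod_e\alpha_e^{-\alpha_e/2}=k^k\prod_e(z_e/\alpha_e)^{\alpha_e/2}.
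\]
For $z\ge0$ and $j\ge1$, the number $(z/u)^{u/2}$ is at most $z^j/j!$ if $u=2j$, and at most $z^j/j!+z^{j+1}/(j+1)!$ if $u=2j+1$. Hence
\[
1+\sum_{u\ge3}(z/u)^{u/2}\le1+3(\exp(z)-1)\le\exp(3z).
\]
Now let every $\alpha_{ij}$ range freely over $\{0,3,4,\dots\}$. It follows that $\prod_e(z_e/\alpha_e)^{\alpha_e/2}$, summed over the patterns with the given $(g_v)$, is at most $\exp(3k)$.

The vertices and the numbers $g_v$ can be chosen in at most $4^k\binom pb\binom nw\le C^k(p/k)^b(n/k)^w$ ways. Summing \eqref{OnePattern} finishes the proof.
\end{proof}

\subsection{Proposition (Total weight of a given defect)}\label{PropCount}

For $d\ge1$ we have
\begin{equation}\label{Count}
\sum_{\alpha:\,d(\alpha)=d}\ \sum_\lambda\omega(\alpha)\,B_\lambda\,[A^\alpha]P_\lambda\le C^d\,\eps\,\eta_d^{d-1}.
\end{equation}
The terms in which $\lambda$ has more parts than $\alpha$ has components sum to at most $C^d\frac{l^2}{np}\eta_d^{d-1}$.

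\begin{proof}
Since $k\le3d$, there are at most $C^d$ choices of the type and of $\lambda\vdash k$. Fix one with $s\ge q$ and put
\[
\rho=\frac{lk}{n\mu},\qquad\theta=\frac{\mu b}{pk}.
\]
By Lemma \ref{LemWalks} its contribution is at most
\begin{equation}\label{OneType}
C^k\,k^{(\beta-1)x}\,\rho^k\,\theta^s\Big(\frac pk\Big)^b\Big(\frac nk\Big)^w .
\end{equation}
As $b\le k$, we have $\theta\le\mu/p$. We also have $\theta\le1$: use $b\le p$ if $\mu=k$, and $m\le p$ if $\mu=m$. Thus $\theta^s\le(\mu/p)^q$. Next we regroup the factors:
\begin{equation}\label{Regroup}
\rho^k\Big(\frac\mu p\Big)^q\Big(\frac pk\Big)^b\Big(\frac nk\Big)^w=\Big(\frac{l^2}{n\mu}\Big)^q\Big(\frac{\rho^2n}k\Big)^{w-q}\rho^{k-2w-x}\Big(\frac pk\Big)^{b-q}\rho^x .
\end{equation}
All exponents are non-negative. From $\mu\ge k\ge1$ and $\mu\ge m$ we get
\[
\frac{\rho^2n}k\le\frac{l^2}{n\mu}\le\eps,\qquad\rho\le\frac ln\le\eps,\qquad\rho\le\frac k{\sqrt{np}} .
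\]
By the last inequality and $p\le n$, each of the numbers $\rho^2n/k$ and $\rho$ has product at most $1$ with $p/k$.

The second and third powers on the right of \eqref{Regroup} contain $2(b\lor w)-w-q\ge b-q$ factors. We use $b-q$ of them to cancel $(p/k)^{b-q}$ and bound the others by $\eps$. The total exponent of $\eps$ is then
\[
q+2(b\lor w)-b-w=d-x\ge1 .
\]
So \eqref{OneType} is at most $C^k\eps^{d-x}(k^{\beta-1}l/n)^x\le C^d\eps\,\eta_d^{d-1}$.

If $s>q$, then $\theta^s\le(\mu/p)^{q+1}$. We gain a further factor $\mu/p\le k(1\lor m)/p$, and $\eps(1\lor m)/p=l^2/(np)$.
\end{proof}

\section{Proving Theorem \ref{ThmMean}}

\subsection{Lemma (Reduction to Wishart moments)}\label{LemReduction}

Put $Q_0=np$ and $Q_j=(n+p+j)P_j+\sum_{a=1}^{j-1}P_aP_{j-a}$ for $j\ge1$. Then the standard loop equations
\begin{equation}\label{Loop}
\E\big[(P_{j+1}-Q_j)(G)\,P_\bl(G)\big]=\sum_{i=1}^r2l_i\,M_{\bl+j\bm e_i}
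\end{equation}
hold for all $j\ge0$ and every tuple $\bl$, including the empty one.

For $r=1$ we have $T_d=\sum_{j=0}^{3d}t_{d,j}(l)M_{l+j}$. Here the $t_{d,j}$ are polynomials of degree at most $3d$, whose coefficients depend only on $p$, $n$ and the entry moments of order at most $2d+2$.

\begin{proof}
Integrate by parts along the vector field $W^jG$. Its inner product with $G$ is $P_{j+1}$, and the derivative of $P_u$ along it is $2uP_{u+j}$. In its divergence, the $j+1$ factors $G$ contribute $\sum_{a=0}^j\tr W^a\,\tr(G^TG)^{j-a}$, and each of the $j$ factors $G^T$ contributes $\tr W^j$. The divergence is therefore $Q_j$, which proves \eqref{Loop}.

For $r=1$ we have $T_d=\E[H_d(G)P_l(G)]$ with $H_d=\sum_{d(\alpha)=d}a_\alpha\He_\alpha/\alpha!$. This polynomial has degree at most $6d$ and does not depend on $l$. We may average it over the action of $O(p)\times O(n)$. The average is a symmetric polynomial in the squared singular values, hence a linear combination of the $P_\lambda$ with $\lambda\vdash k\le3d$.

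Apply \eqref{Loop} with $P_{j+1}$ one of the factors of $P_\lambda$. This expresses $\E[P_\lambda P_l]$ through terms $\E[P_{\lambda'}P_l]$ with $\lambda'\vdash k-1$ and one term $2l\,\E[P_{\lambda''}P_{l+j}]$ with $\lambda''\vdash k-1-j$. Induction on $k$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{ThmMean}}\label{ProofMean}

\begin{proof}
Sort the patterns in \eqref{Hermite} by defect. Only those with $k\le l$ contribute. Lemma \ref{LemDefect} then gives the identity in \eqref{MeanSeries} and $T_0=M_\bl$. For $d\ge1$ we combine \eqref{aBound}, \eqref{Wick}, Proposition \ref{PropCoeff}, the inequality $k\le3d$ and \eqref{Count}:
\[
|T_d|\le C^dM_\bl\sum_{\alpha:\,d(\alpha)=d}\sum_\lambda\omega(\alpha)B_\lambda[A^\alpha]P_\lambda\le(C\eta_d)^dM_\bl .
\]

Suppose \eqref{Range} holds with $c\le1$. Then $\eta_d\le c$ for all $d\le l$. For $D\le d\le l$ we use $\eta_d\le d^{\beta-1}\eps$ on $D$ factors, together with $(d/D)^D\le e^{d-D}$, and obtain
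\begin{equation}\label{Geometric}
(C\eta_d)^d\le(CD^{\beta-1}\eps)^D\,(e^{\beta-1}Cc)^{d-D}.
\end{equation}
Choose $c$ with $e^{\beta-1}Cc\le\frac12$ and sum over $d$. This proves \eqref{MeanRest}.

It remains to compute $T_1$. Write $f=P_\bl$, and let $\partial$ be the matrix of partial derivatives. By orthogonal invariance, $\E[(u^T\partial v)^4f(G)]$ is the same for all unit vectors $u,v$. By Lemma \ref{LemDefect}, $T_1$ equals this number times $\kappa np/24$. For independent uniform unit vectors,
\[
\E_{u,v}(u^TAv)^4=\frac{3\,\E_u(u^TAA^Tu)^2}{n(n+2)}=\frac{3\,(P_1^2+2P_2)(A)}{n(n+2)p(p+2)} .
\]
Hence
\begin{equation}\label{T1b}
T_1=\frac{\kappa}{8(n+2)(p+2)}\,\E\big[\big(\Delta^2+2P_2(\partial)\big)f(G)\big],\qquad\Delta=P_1(\partial).
\end{equation}
A homogeneous polynomial $h$ satisfies $\E[\Delta h(G)]=\deg(h)\,\E[h(G)]$. So $\E[\Delta^2f(G)]=4l(l-1)M_\bl$.

Put $N=n+p+1$. We have $\Delta P_2=4NP_1$ and $\Delta P_1=2np$, and thus
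\[
e^{-\Delta/2}P_2=(P_2-NP_1)-N(P_1-np).
\]
Since $\He_\alpha=e^{-\Delta/2}A^\alpha$, the cases $j=1$ and $j=0$ of \eqref{Loop} give
\[
\E[P_2(\partial)f(G)]=\E\big[(e^{-\Delta/2}P_2)(G)f(G)\big]=\sum_i2l_iM_{\bl+\bm e_i}-2lNM_\bl .
\]
Substituting both values into \eqref{T1b} yields \eqref{T1}.
\end{proof}

\section{Proving Theorem \ref{ThmCov}}

In this section $m$, $\eps$, $\eta_d$ and $B_\lambda$ are formed with $l=l_1+l_2$. We use the theorem of Dykstra and Hewett \cite{DH} that the ordered eigenvalues of $W$ are \emph{associated}: any two bounded, coordinatewise non-decreasing functions of them have non-negative covariance.

\subsection{Lemma (Inserting centered factors in a covariance)}\label{LemCovInsert}

We have
\begin{equation}\label{GammaLower}
\Gamma\ge\frac{2l_1l_2}{np}M_{l_1}M_{l_2}\ge2l_1l_2\,p\,n^{l-1}.
\end{equation}
If $m\ge1$ and $j_1,j_2\ge0$ are integers with $j_1+j_2\le p$, then $\varphi_i(t)=t^{l_i}(t-n)^{j_i}$ satisfy
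\[
\Cov[\tr\varphi_1(W),\tr\varphi_2(W)]\le(C\sqrt{np})^{j_1+j_2}\,\Gamma\prod_{i=1}^2\Big(1+\frac{j_il}{l_i}\Big).
\]

\begin{proof}
By \eqref{Hermite} and orthogonality, $\Gamma=\sum_{\alpha\ne0}\alpha!\,[A^\alpha]\widehat P_{l_1}\,[A^\alpha]\widehat P_{l_2}$. All terms are non-negative. From $\E[\Delta P_u(G)]=2uM_u$ and symmetry we get
\begin{equation}\label{Second}
[A_{ij}^2]\widehat P_u=\frac{uM_u}{np}.
\end{equation}
Keeping only these $np$ terms and using \eqref{Lower} proves \eqref{GammaLower}.

Let $\mathcal N(t)$ be the number of eigenvalues of $W$ above $t$. If $\psi$ has a continuous derivative of polynomial growth, then $\tr\psi(W)=p\psi(0)+\int_0^\infty\psi'(t)\mathcal N(t)\,dt$. For two such functions, therefore,
\begin{equation}\label{Hoeffding}
\Cov[\tr\psi_1(W),\tr\psi_2(W)]=\int_0^\infty\!\!\int_0^\infty\psi_1'(t_1)\psi_2'(t_2)\Cov[\mathcal N(t_1),\mathcal N(t_2)]\,dt_1dt_2 .
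\end{equation}
The kernel is non-negative by association. Hence
\[
d\nu=\Gamma^{-1}l_1l_2\,t_1^{l_1-1}t_2^{l_2-1}\Cov[\mathcal N(t_1),\mathcal N(t_2)]\,dt_1dt_2
\]
is a probability measure.

Put $y(t)=1+|t-n|/\sqrt{np}$ and $\psi_i(t)=\int_n^tl_iu^{l_i-1}y(u)^p\,du$. By \eqref{V2},
\[
|\tr\psi_i(W)|\le p\sqrt{np}\;l_i\,n^{l_i-1}e^{6pV}.
\]
Now \eqref{Hoeffding}, the Cauchy--Schwarz inequality, \eqref{V1} and \eqref{GammaLower} give
\[
\int y(t_1)^py(t_2)^p\,d\nu\le\Gamma^{-1}p^3l_1l_2\,n^{l-1}\,\E[e^{12pV}]\le C^p .
\]
As $y\ge1$, Jensen's inequality yields $\int y(t_1)^{j_1}y(t_2)^{j_2}\,d\nu\le C^{j_1+j_2}$.

Finally, $m\ge1$ means $n\le l\sqrt{np}$. Thus $t\le ny(t)\le l\sqrt{np}\,y(t)$, and for $t>0$
\[
|\varphi_i'(t)|\le l_it^{l_i-1}\big(\sqrt{np}\,y(t)\big)^{j_i}\Big(1+\frac{j_il}{l_i}\Big).
\]
Inserting this into \eqref{Hoeffding} completes the proof.
\end{proof}

\subsection{Proposition (Covariance coefficients)}\label{PropCovCoeff}

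Call a gluing of the two polygons of $P_{(l_1,l_2)}$ \emph{connected} if one of its pairs has a side in each polygon. Let $c_\lambda^*$ be the total weight of the connected gluings with $\lambda(\pi)=\lambda$. By \eqref{Wick},
\[
F(A):=\Cov[P_{l_1}(G+A),P_{l_2}(G+A)]=\sum_\lambda c_\lambda^*P_\lambda(A).
\]
For $\lambda\vdash k\ge1$ we have $c_\lambda^*\le C^kB_\lambda\Gamma$. If $\lambda$ is the union of two non-empty partitions $\lambda'$ and $\lambda''$, then
\begin{equation}\label{Product}
c_{\lambda'}(l_1)\,c_{\lambda''}(l_2)\le C^k\,\frac{l_1l_2}{l^2}\,B_\lambda M_{l_1}M_{l_2}.
\end{equation}

\begin{proof}
Every extension of a connected gluing is connected. The proof of \eqref{BoundA} therefore gives $c^*_\lambda M_\lambda\le\binom lk\Gamma$. This settles the first claim for $k>m$.

Let $k\le m$, so that $m\ge1$ and $k\le p$. Inequality \eqref{Below} holds for $F$ and $c^*_\lambda$ with the same proof. Each gluing counted by $\langle P_\lambda,F\rangle$ contains a pair joining the two large polygons. This pair is not erased when the small polygons are merged into them, so the resulting gluing is connected. A pair of sides at one white corner has no effect on connectedness, and the inclusion--exclusion step is unchanged. Thus \eqref{Merge} holds for $F$, with the covariance of the two traces in place of the mean of their product.

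If $j_i>0$, then $i$ lies in the image of $\phi$. Hence
\[
\prod_{a=1}^sl_{\phi(a)}\prod_{i=1}^2\Big(1+\frac{j_il}{l_i}\Big)\le l^s(1+j_1)(1+j_2)\le2^kl^s .
\]
There are $2^s$ maps $\phi$, so Lemma \ref{LemCovInsert} gives $\langle P_\lambda,F\rangle\le C^kl^s(np)^{(k-s)/2}\Gamma$. This is the analogue of \eqref{BoundB}, and the first claim follows as before.

For \eqref{Product}, apply \eqref{BoundA} to both factors if $k>m$, and \eqref{BoundB} to both factors if $k\le m$. Then use
\[
\frac{l_1^{u}\,l_2^{v}}{u!\,v!}\le\frac{l_1l_2}{l^2}\,\frac{(2l)^{u+v}}{(u+v)!}\qquad(u,v\ge1).
\]
In the first case $u,v$ are the sizes of $\lambda',\lambda''$. In the second they are their numbers of parts.
\end{proof}

\subsection{Proof of Theorem \ref{ThmCov}}\label{ProofCov}

\begin{proof}
We have $\widehat P_{(l_1,l_2)}=F+\widehat P_{l_1}\widehat P_{l_2}$. Applying \eqref{Hermite} to $P_{(l_1,l_2)}$, $P_{l_1}$ and $P_{l_2}$ gives
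\[
\Cov[P_{l_1}(\bm X),P_{l_2}(\bm X)]=\sum_\alpha a_\alpha[A^\alpha]F+\sum_{\alpha',\alpha''}R(\alpha',\alpha''),
\]
where
\[
R(\alpha',\alpha'')=(a_{\alpha'+\alpha''}-a_{\alpha'}a_{\alpha''})\,[A^{\alpha'}]\widehat P_{l_1}\,[A^{\alpha''}]\widehat P_{l_2}.
\]
The sums are restricted to monomials that occur in the respective polynomials. Only patterns contribute to the first sum.

Suppose $R(\alpha',\alpha'')\neq0$. Then $\alpha'$ and $\alpha''$ have even row and column sums. No entry of $\alpha'+\alpha''$ equals $1$ or $2$, since otherwise both terms in the bracket vanish. So $\alpha'+\alpha''$ is a pattern. Moreover $\alpha'$ and $\alpha''$ share an edge, since otherwise the two terms cancel. We can therefore write the covariance as $\sum_{d=0}^{l-1}U_d$ with
\begin{equation}\label{DefU}
U_d=\sum_{\alpha:\,d(\alpha)=d}a_\alpha[A^\alpha]F+\sum_{\alpha',\alpha'':\,d(\alpha'+\alpha'')=d+1}R(\alpha',\alpha'').
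\end{equation}

For $d=0$ the first sum is $\Gamma$. In the second sum $\alpha'=\alpha''$ is a single edge of multiplicity $2$. By \eqref{Second} it equals $\kappa l_1l_2M_{l_1}M_{l_2}/(np)$.

Let $d\ge1$. By \eqref{aBound} and Propositions \ref{PropCount} and \ref{PropCovCoeff}, the first sum in \eqref{DefU} has modulus at most $(C\eta_d)^d\Gamma$.

In the second sum, expand $\widehat P_{l_1}$ and $\widehat P_{l_2}$ by \eqref{Wick} into terms $P_{\lambda'}$ and $P_{\lambda''}$, and let $\lambda$ be the union of $\lambda'$ and $\lambda''$. Because of the shared edge, both partitions are non-empty, and a walk of $\lambda'$ lies in the same component of $\alpha=\alpha'+\alpha''$ as a walk of $\lambda''$. So $\lambda$ has more parts than $\alpha$ has components. Furthermore
\[
\sum_{\alpha'+\alpha''=\alpha}[A^{\alpha'}]P_{\lambda'}\,[A^{\alpha''}]P_{\lambda''}=[A^\alpha]P_\lambda,
\]
and each $\lambda\vdash k$ arises from at most $2^k$ pairs $(\lambda',\lambda'')$. By \eqref{aBound}, \eqref{Product} and the second part of Proposition \ref{PropCount}, the second sum has modulus at most
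\[
C^{d+1}\,\frac{l_1l_2}{l^2}\,\frac{l^2}{np}\,\eta_{d+1}^d\,M_{l_1}M_{l_2}\le(C\eta_d)^d\,\Gamma .
\]
The last step uses \eqref{GammaLower} and $\eta_{d+1}\le2^{\beta-1}\eta_d$. The bound on the remainder follows from \eqref{Geometric}.
\end{proof}

\section{Proving Theorem \ref{ThmSharp}}\label{ProofSharp}

\begin{proof}
Lemma \ref{LemInsert} with $j=1$ gives, with an absolute constant $C_1$,
\begin{equation}\label{Ratio}
M_{u+1}\le(n+C_1\sqrt{np})\,M_u\qquad(1\le u\le\sqrt{np}).
\end{equation}

a) By \eqref{T1} we have $T_1=\kappa\tau M_l$ with $\tau$ depending only on $p,n,l$. The upper bound is Theorem \ref{ThmMean} for uniform signs, where $K=\beta=1$ and $\kappa=-2$. For the lower bound, \eqref{Loop} with the empty tuple gives
\[
\tau M_l=\frac{l}{2(n+2)(p+2)}\Big(2(l-1)M_l+\sum_{a=1}^{l-1}M_{(a,l-a)}\Big).
\]
Wick's formula, \eqref{Lower} and \eqref{Ratio} imply
\[
M_{(a,l-a)}\ge M_aM_{l-a}\ge p\,\big(1+C_1\sqrt{p/n}\big)^{-a}M_l .
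\]
For $a\le\sqrt{n/p}$ this is at least $e^{-C_1}pM_l$. There are at least $\frac12(l\land\sqrt{n/p})$ such indices $a\le l-1$. Since $(n+2)(p+2)\le9np$, we obtain $\tau\ge c_0\frac ln(l\land\sqrt{n/p})=c_0\eps$.

b) Take $X_{ij}=\xi_{ij}G_{ij}/\sqrt\vartheta$, where the $\xi_{ij}$ are independent Bernoulli variables with mean $\vartheta$, independent of $G$. This law is standardized and sub-Gaussian. Let $\xi=\sum_j\xi_{1j}$. We use $P_l(\bm X)\ge(\bm X\bm X^T)_{11}^l$, the moments of the $\chi^2$ distribution and Jensen's inequality:
\[
\E[P_l(\bm X)]\ge\E\prod_{j=0}^{l-1}\frac{\xi+2j}{\vartheta}\ge n^l\prod_{j=0}^{l-1}\Big(1+\frac{2j}{\vartheta n}\Big)\ge n^l\Big(1+\frac2\vartheta\Big)^{l(l-1)/(2n)}.
\]
The last step follows from $j\le n$ and concavity of the logarithm. For $p\ge7$ and $l=\lfloor\sqrt{np}\rfloor$ the exponent is at least $p/4$. On the other hand, \eqref{V1} and \eqref{V2} give $M_l\le C_2^pn^l$ with an absolute constant $C_2$. A sufficiently small fixed $\vartheta$ proves the claim.

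c) Let $X_{ij}$ be the multiple of $\operatorname{sgn}(G_{ij})|G_{ij}|^\beta$ with variance one. By Stirling's formula it satisfies \eqref{Moments} for all $l$ with a fixed $K$, and $\E[X_{ij}^{2l}]\ge(\gamma l^\beta)^l$ for some $\gamma=\gamma(\beta)>0$. For $l\ge Ln^{1/\beta}$ we get
\[
\E[P_l(\bm X)]\ge\sum_{i=1}^p\E[X_{i1}^{2l}]\ge p\,(\gamma L^\beta n)^l .
\]
By \eqref{Ratio} and $M_1=np$ we have $M_l\le p\,((1+C_1)n)^l$. It suffices to take $\gamma L^\beta\ge2(1+C_1)$.
\end{proof}

\section*{List of symbols}

\begin{tabular}{ll}
$P_\bl$, $M_\bl$ & product of power traces and its Gaussian mean\\
$\Gamma$ & Gaussian covariance of $P_{l_1}$ and $P_{l_2}$\\
$\widehat f$ & the polynomial $A\mapsto\E[f(G+A)]$\\
$\kappa$ & average fourth cumulant of the entries\\
$\eps$, $\eta_d$ & expansion parameters (see the introduction)\\
$m$ & the number $l\sqrt{p/n}$\\
$a_\alpha$, $d(\alpha)$ & Hermite moment and defect of a pattern (see \eqref{DefT})\\
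$(k,b,w,q)$, $x$, $\omega(\alpha)$ & type of a pattern and derived quantities (see \ref{DefType})\\
$\wt(\pi)$, $\lambda(\pi)$ & weight and unpaired polygons of a gluing (see \ref{DefGluing})\\
$c_\lambda(\bl)$, $B_\lambda$ & coefficients of $\widehat P_\bl$ and their majorant (see \ref{DefCoeff})
\end{tabular}

\begin{thebibliography}{99}\small
\bibitem{AGH} F. Augeri, A. Guionnet, J. Husson, Large deviations for the largest eigenvalue of sub-Gaussian matrices, \emph{Comm. Math. Phys.} 383 (2021).
\bibitem{BS} Z. D. Bai, J. W. Silverstein, CLT for linear spectral statistics of large-dimensional sample covariance matrices, \emph{Ann. Probab.} 32 (2004).
\bibitem{BGF} G. Borot, E. Garcia-Failde, Simple maps, Hurwitz numbers, and topological recursion, \emph{Comm. Math. Phys.} 380 (2020).
\bibitem{CDG} N. A. Cook, R. Ducatez, A. Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.
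\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces, Vol. I}, North-Holland, 2001.
\bibitem{Deitmar} B. Deitmar, Trace moments of the sample covariance matrix with graph-coloring, arXiv:2208.05371.
\bibitem{DH} R. L. Dykstra, J. E. Hewett, Positive dependence of the roots of a Wishart matrix, \emph{Ann. Statist.} 6 (1978), 235--238.
\bibitem{FS} O. N. Feldheim, S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, \emph{Geom. Funct. Anal.} 20 (2010).
\bibitem{GH} A. Guionnet, J. Husson, Large deviations for the largest eigenvalue of Rademacher matrices, \emph{Ann. Probab.} 48 (2020).
\bibitem{HSS} P. J. Hanlon, R. P. Stanley, J. R. Stembridge, Some combinatorial aspects of the spectra of normally distributed random matrices, \emph{Contemp. Math.} 138 (1992).
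\bibitem{Jonsson} D. Jonsson, Some limit theorems for the eigenvalues of a sample covariance matrix, \emph{J. Multivariate Anal.} 12 (1982).
\bibitem{KKP} A. M. Khorunzhy, B. A. Khoruzhenko, L. A. Pastur, Asymptotic properties of large random matrices with independent entries, \emph{J. Math. Phys.} 37 (1996).
\bibitem{KMS} T. Kusalik, J. A. Mingo, R. Speicher, Orthogonal polynomials and fluctuations of random matrices, \emph{J. Reine Angew. Math.} 604 (2007).
\bibitem{MezzadriSimm} F. Mezzadri, N. J. Simm, Moments of the transmission eigenvalues, proper delay times, and random matrix theory I, \emph{J. Math. Phys.} 52 (2011).
\bibitem{MGT} D. Munoz George, P.-L. Tseng, Asymptotic infinitesimal freeness of covariance matrices, arXiv:2609.18187.
\bibitem{NY} J. Najim, J. Yao, Gaussian fluctuations for linear spectral statistics of large random covariance matrices, \emph{Ann. Appl. Probab.} 26 (2016).
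\bibitem{Peche} S. P\'ech\'e, Universality results for the largest eigenvalues of some sample covariance matrix ensembles, \emph{Probab. Theory Related Fields} 143 (2009).
\bibitem{SS} Ya. Sinai, A. Soshnikov, Central limit theorem for traces of large random symmetric matrices with independent matrix elements, \emph{Bol. Soc. Brasil. Mat.} 29 (1998).
\bibitem{Soshnikov} A. Soshnikov, A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices, \emph{J. Stat. Phys.} 108 (2002).
\end{thebibliography}

\end{document}
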